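# The Misled Prophet: Lower Bounds for the Bayes Selector under Correlated Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes Selector of Vera and Banerjee has constant regret in allocation problems with finitely many types, provided that the arrivals concentrate. We ask what remains under the weakest possible hypothesis: that *some* online policy has constant regret. Let $T$ be the horizon and $R^\star$ the least expected regret of any online policy.

For the multi-secretary problem with fixed rewards, the Bayes Selector with exact probabilities has expected regret $O(\sqrt{TR^\star})$ under every arrival process. Three types suffice to attain this bound.

For Online Packing no sublinear guarantee remains, and a different decision rule does not help. Call a policy *local* if it learns about the future only through the law of the compensations at its current state and the marginal law of each arrival. We give a fixed instance with five resources, and correlated arrival processes on which the offline solution is unique and $R^\star\to0$. Every deterministic local policy has regret $\Omega(T)$ on one of these processes. For each $\varepsilon>0$, a similar instance forces regret $\Omega(T^{1-\varepsilon})$ on randomized local policies.

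> *"Life can only be understood backwards; but it must be lived forwards."* (Søren Kierkegaard)

## 1. Introduction

A seller who must accept or refuse a booking can often simulate future demand and work out what would have been best in each scenario. It is then natural to take the action that hindsight is least likely to fault.

Vera and Banerjee [1] turned this practice into a theory. Their *compensated coupling* makes a prophet copy the online policy, and pays the prophet for each action that costs it something. The regret is the sum of these payments. Their *Bayes Selector* picks the action that is least likely to require a payment. For packing and matching with finitely many types, its regret is bounded independently of the horizon and the budgets.

The coupling holds for every arrival process, but the regret bound needs a concentration hypothesis, called All-Time Deviation. Some hypothesis is necessary, since under general correlations every policy may have linear regret. The most one could hope for is therefore a positive answer to the following question: *does the prophet's advice lead to constant regret whenever constant regret is possible?*

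We show that it does not, and we determine by how much it fails. With several resources, the cause is the feature that makes the coupling convenient. The prophet inherits the policy's past errors, so its advice is tailored to those errors, and following that advice can produce larger ones.

### 1.1 Our Contributions

We prove three results. In each, the types, rewards and consumptions are fixed, while the budgets and the arrival process may depend on $T$.

1. *One resource.* In the multi-secretary problem, the Bayes Selector with exact probabilities has regret $O(\sqrt{TR^\star})$ under arbitrary arrivals, and this is tight.
2. *Several resources.* In a packing instance with three resources, the same policy has regret $\Omega(T)$ although $R^\star\to0$.
3. *Every rule.* With five resources, the failure extends to every rule that uses the same kind of information, even with unlimited memory and computation.

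The third result is the main one.

**Theorem 1 (Informal).** *Suppose that a policy learns about the future only through the law of the compensations at its current state and the marginal laws of the arrivals. There is an Online Packing instance on which every such deterministic policy has regret $\Omega(T)$, for some correlated arrival process with a unique offline solution and $R^\star=o(1)$. For randomized policies the bound is $\Omega(T^{1-\varepsilon})$, on an instance that depends on $\varepsilon$.*

**Organization of the paper:** Section 2 defines the model and the class of policies. Section 3 treats the multi-secretary problem. Section 4 gives the three-resource example and then proves the main theorem.

### 1.2 Related Work

**Constant regret:** Bounded regret was obtained under a non-degeneracy condition in [2], and without one in [1, 3, 4]. Li and Zhang [5] obtain it with a first-order policy for a class of non-stationary and Markov-modulated arrivals. These results all require the remaining demand to be well predicted. The lower bounds in [3, 6, 7] concern independent arrivals and show that $R^\star$ itself can be large. In our examples $R^\star$ is small.

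**Limits of hindsight optimization:** Mercier and Van Hentenryck [8] and Sinclair et al. [9] bound the loss of hindsight-based policies by the prophet's optimism, summed along trajectories. The closest earlier negative result is Example 1 of Cetin, Chen and Goldberg [10]. It is a correlated multi-secretary instance on which the Bayes Selector and two fluid policies fall $\Omega(T)$ short of the best online policy. There, however, $R^\star$ is also linear in $T$, and Theorem 2 shows that this is unavoidable for the Bayes Selector in the multi-secretary problem. To our knowledge, linear regret was not known when the offline solution is unique and $R^\star$ is bounded, either for the Bayes Selector or for the wider class that we study.

**Approximating the optimal regret:** Zhang, Shi, Qin and Hua [11] compare a policy's regret with $R^\star$, and obtain a factor of 2 for two fare classes by a balancing rule. In inventory control, Levi, Pál, Roundy and Shmoys [12] showed that myopic rules can be arbitrarily worse than optimal under correlated demand. Our one-resource example is in that spirit.

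**Restricted information:** Abdallah and Wajc [13] prove lower bounds for prophet-inequality algorithms that know only marginals, by building processes that such algorithms cannot distinguish. We use the same general method. Our policies also receive exact information about the offline problem, at states that they choose adaptively.

## 2. Problem Setting and Overview of Results

### 2.1 The Online Packing Problem

An *instance* has $d$ resources and $n$ types. A request of type $j$ consumes $A_j\in\mathbb N^d$ and pays $r_j>0$ if accepted. Periods are indexed by the time to go, $t=T,\dots,1$. In period $t$ a request of type $\theta^t$ arrives and must be accepted or rejected at once, within the remaining budgets.

The sequence $(\theta^T,\dots,\theta^1)$ has an arbitrary joint law, which the decisions do not affect. We write $\mathcal F_t$ for the information in $\theta^T,\dots,\theta^t$. The *multi-secretary problem* is the case $d=1$ with all $A_j=1$.

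### 2.2 The Offline Benchmark and the Compensated Coupling

Let $V^{\rm off}(t,b)$ be the largest reward obtainable from the realized requests $\theta^t,\dots,\theta^1$ with budget $b$. This is the value of an integer program whose variables are the numbers of accepted requests of each type. The offline solution is *unique* if these numbers are.

The regret $\mathrm{Reg}$ of a policy is the offline value at the initial budget minus the policy's reward. We let $R^\star$ be the minimum of $\mathbb E[\mathrm{Reg}]$ over online policies that know the law of the arrivals.

When $\theta^t=j$ and the budget is $b$, the two *compensations* are
$$
\begin{aligned}
\partial R(t,\text{accept},b)&=V^{\rm off}(t,b)-r_j-V^{\rm off}(t-1,b-A_j),\\
\partial R(t,\text{reject},b)&=V^{\rm off}(t,b)-V^{\rm off}(t-1,b).
\end{aligned}
$$
The first is $+\infty$ if the request does not fit. An action is a *mistake* on a sample path if its compensation is positive. The following identity is obtained by telescoping.

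**Lemma 1 (Compensated Coupling [1]).** *On every sample path, the regret of a policy equals the sum of the compensations of its actions, each evaluated at the policy's own budget.*

The *disagreement probability* of an action is the probability, given $\mathcal F_t$, that it is a mistake. Throughout, the *Bayes Selector* is the policy that takes an action with the least exact disagreement probability.

### 2.3 Local Policies

**Definition 1 (Local Policy).** A local policy knows the instance, the horizon and the initial budgets. In period $t$, with current budget $b$, it observes $\theta^t$ and is told:

1. the joint law, given $\mathcal F_t$, of $\partial R(t,\text{accept},b)$ and $\partial R(t,\text{reject},b)$;
2. the law, given $\mathcal F_t$, of each individual future arrival.

Its action may be any function of everything it has been told so far and of private random bits. It has no other access to the arrival process.

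Item 1 determines the disagreement probabilities and the expected compensations. It therefore covers the Bayes Selector and the marginal-compensation variant in [1]. Monte Carlo versions of these rules are randomized local policies. Item 2 determines the expected remaining demand, so it covers the Fluid Bayes Selector and other policies that re-solve the fluid LP.

The definition does not cover policies that query compensations at other budgets, or that inspect entire simulated arrival sequences.

### 2.4 Overview of our Approach and Results

With one resource, the budgets of the Bayes Selector and of an optimal policy are always ordered. We use this order to show that errors can cascade only through a bounded number of types.

With several resources, errors can travel around a cycle. Our processes present blocks of requests of geometrically growing length and stop at a random block. Each block has a *target* number of acceptances. If the policy missed the earlier targets, the prophet who inherits its budget prefers a *decoy* in some scenarios and the true target in others. Fibonacci stopping probabilities give the two preferences exactly equal weight. The policy cannot tell them apart, so it misses again, on a larger scale.

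## 3. Tight Regret Bounds for the Multi-Secretary Problem

Merge types with equal rewards, so that $r_1>\dots>r_n>0$. Let $\gamma$ be the least gap between distinct values among $r_1,\dots,r_n,0$.

**Theorem 2.** *The following hold for the Bayes Selector under any tie-breaking rule.*

1. *For every horizon, budget and arrival process,*
$$\mathbb E[\mathrm{Reg}]\le 2^{n+3}\,r_1\sqrt{TR^\star/\gamma}.$$
2. *Let $r=(3,2,1)$ and $L=\lfloor T/3\rfloor$. For every integer $1\le m\le L/2$, there are a budget and an arrival process with $R^\star\le m^2/L$ and $\mathbb E[\mathrm{Reg}]\ge m/2$.*

Taking $m=\lfloor\sqrt L\rfloor$ shows that, for these three rewards, the worst regret over processes with $R^\star\le1$ is $\Theta(\sqrt T)$.

Let $N_j^t$ be the number of arrivals of types $1,\dots,j$ strictly after period $t$, with $N_0^t=0$. Suppose that $\theta^t=j$ and the budget is $b$. Comparing $r_j$ with the $b$-th best future reward gives
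$$
\text{accepting is a mistake}\iff N_{j-1}^t\ge b,
\qquad
\text{rejecting is a mistake}\iff N_j^t<b. \tag{1}
$$
A feasible mistake has compensation between $\gamma$ and $r_1$.

### 3.1 The Lower Bound

**Proof of Theorem 2, part 2.** Take the budget $B=2L$ and put $\eta=m/L$. There are two scenarios.

- With probability $\eta$ (the *rare* scenario), $m+L$ requests of type 2 arrive first.
- Otherwise (the *common* scenario), $M$ is uniform on $\{m+1,\dots,m+L\}$. First $M$ requests of type 2 arrive, and then $B-M+m$ requests of type 1.

In both scenarios, type 3 fills the remaining periods.

Consider the policy that rejects the first $m$ requests and then accepts while budget lasts. Its regret is $0$ in the common scenario and $m$ in the rare one. Hence $R^\star\le\eta m=m^2/L$.

Now suppose that the Bayes Selector has accepted the first $k-1$ requests and sees a $k$-th request of type 2. Rejecting is a mistake in the rare scenario, which has prior probability $\eta$. By (1), accepting is a mistake only in the common scenario with $k\le M\le k+m-1$. That event has prior probability at most $(1-\eta)m/L<\eta$.

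The Bayes Selector therefore accepts every request of type 2. It loses at least $m$ in the common scenario, which has probability at least $1/2$. ∎

### 3.2 The Upper Bound

Run the Bayes Selector beside a deterministic optimal policy $\pi^\star$. By conditioning on the tie-breaking, we may take both to be deterministic. Their budgets at the start of period $t$ are $b^t$ and $\hat b^t$, respectively. Let $\Lambda$ be the number of mistakes of $\pi^\star$. Lemma 1 gives $\mathbb E\Lambda\le R^\star/\gamma$.

Let $q^t$ be the smaller of the two disagreement probabilities at $b^t$, and fix $K\ge1$. Call period $t$

- *upper* if $b^t>\hat b^t$, $\pi^\star$ rejects, and $q^t\ge1/K$;
- *lower* if $b^t<\hat b^t$, $\pi^\star$ accepts, and $q^t\ge1/K$;
- *ordinary* otherwise.

This classification is $\mathcal F_t$-measurable.

Consider an ordinary period with $q^t\ge1/K$. Either $\pi^\star$ accepts and $b^t\ge\hat b^t$, or $\pi^\star$ rejects and $b^t\le\hat b^t$. In both cases (1) shows that if the action of $\pi^\star$ is a mistake at $b^t$, then it is a mistake at $\hat b^t$. So $q^t$ is at most the conditional probability that $\pi^\star$ errs. The number $U$ of mistakes of the Bayes Selector in ordinary periods thus satisfies
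$$\mathbb EU\le\mathbb E\Lambda+T/K. \tag{2}$$

Let $H$ be the largest integer $h\ge0$ such that $\mathbb P[\Lambda\ge h\mid\mathcal F_t]\ge1/K$ for some $t$. The maximal inequality for nonnegative martingales gives $\mathbb P[H\ge h]\le K\,\mathbb P[\Lambda\ge h]$. Summing over $h\ge1$,
$$\mathbb EH\le K\,\mathbb E\Lambda. \tag{3}$$

Finally, let $G_j$ be the number of upper periods with $\theta^t=j$ and $N_j^t<b^t$. In these periods rejecting would be a mistake for the Bayes Selector, whichever action it actually takes.

**Lemma 2.** *On every sample path, $G_j\le\Lambda+H+U+\sum_{i<j}G_i$.*

**Proof.** Assume $G_j>0$, and let $t$ be the earliest period counted by $G_j$. Put
$$D=b^t-\hat b^t,\qquad w=b^t-N_{j-1}^t.$$

*Step 1: $G_j\le\min(D,w)+\Lambda$.* From period $t$ on there are $1+N_j^t-N_{j-1}^t\le w$ arrivals of type $j$. Hence $G_j\le w$.

Next, follow the positive part of the quantity
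$$(\text{number of unprocessed arrivals of types }\le j)-(\text{budget of }\pi^\star).$$
At the start of period $t$ it equals $(N_j^t+1-\hat b^t)^+\le D$. It increases, by one, only when $\pi^\star$ accepts a type $i>j$ while the quantity is nonnegative. By (1), such an acceptance is a mistake. It decreases by one whenever $\pi^\star$ rejects type $j$ without making a mistake.

So $\pi^\star$ rejects at most $D+\Lambda$ requests of type $j$ from period $t$ on. Every period counted by $G_j$ is such a rejection, which completes the step.

*Step 2: splitting $D$.* Take the last period before $t$ at whose start the two budgets were equal. Let $W$ consist of that period and all later ones up to, but excluding, $t$. The difference of the budgets changes by at most one per period, so $W$ contains no lower period.

Within $W$, let $a$ count the acceptances of types $\ge j$ by $\pi^\star$. Let $c$ count the rejections of types $<j$ by the Bayes Selector. The difference of the budgets increases only when $\pi^\star$ accepts and the Bayes Selector rejects, so $D\le a+c$. Therefore
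$$\min(D,w)\le\min(D,a)+\min(w,c).$$

For the last two steps, define the *slack* of a policy as its budget minus the number of unprocessed arrivals of types $<j$. The slack rises by one when the policy rejects a type $<j$. It falls by one when the policy accepts a type $\ge j$. Otherwise it does not change.

*Step 3: $\min(D,a)\le H$.* The numbers $D$ and $a$ are determined by the history through period $t$. Consider any continuation of this history with $N_{j-1}^t\ge b^t$. On it, $\pi^\star$ has slack at most $-D$ at the start of period $t$. Its slack was therefore at most $0$ just before each of the last $\min(D,a)$ acceptances counted by $a$. By (1), each of these was a mistake, so $\Lambda\ge\min(D,a)$ on this continuation.

These are exactly the continuations on which accepting at budget $b^t$ is a mistake. Their conditional probability is at least $q^t\ge1/K$. The claim follows from the definition of $H$.

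*Step 4: $\min(w,c)\le U+\sum_{i<j}G_i$.* The Bayes Selector has slack $w$ at the start of period $t$. Its slack was therefore at least $1$ just after each of the last $\min(w,c)$ rejections counted by $c$. By (1), each of these was a mistake. None occurred in a lower period, so each is counted by $U$ or by some $G_i$ with $i<j$.

Combining the four steps proves the lemma. ∎

**Proof of Theorem 2, part 1.** Induction on $j$ in Lemma 2 gives
$$\sum_jG_j\le(2^n-1)(\Lambda+H+U).$$
When $\theta^t=j$, we have $q^t\le\mathbb P[N_j^t<b^t\mid\mathcal F_t]$. So the expected number of mistakes in upper periods is at most $\sum_j\mathbb EG_j$.

Lower periods are handled by symmetry. Reverse the order of the types, exchange the two actions, and replace each budget $b$ by $t-b$. The new budget falls by one at a rejection and is unchanged at an acceptance. Since there are $t-1$ future arrivals, (1) keeps its form. The proof of Lemma 2 used only these facts and did not need budgets to be nonnegative. The same bound therefore holds for lower periods.

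By (2) and (3), the expected total number of mistakes is at most
$$2^{n+1}\big((K+2)\,\mathbb E\Lambda+T/K\big).$$
If $\mathbb E\Lambda=0$, let $K\to\infty$. Otherwise take $K=\sqrt{T/\mathbb E\Lambda}\ge1$, which gives at most $2^{n+3}\sqrt{T\,\mathbb E\Lambda}$. Each mistake costs at most $r_1$, so Lemma 1 finishes the proof. ∎

**Remark 1.** Part 1 also holds if $r_n=0$. Rejecting type $n$ is then never a mistake, so periods of type $n$ are ordinary. The proof never needs (1) for a rejection of that type.

## 4. Regret Lower Bounds for Online Packing

### 4.1 Special Case: The Bayes Selector with Three Resources

We start with a small example in which errors reproduce themselves. Here and below, three resources are called *sites* and are indexed modulo 3. A *single* requests one unit of one site. A *null* request consumes nothing, pays 1, and serves only to fill the horizon.

**Proposition 1.** *There is an instance with three resources such that, for all large $T$, some budgets and arrival process have the following properties. The offline solution is unique on every sample path, $R^\star=o(1)$, and the Bayes Selector has expected regret $\Omega(T)$ under any tie-breaking rule.*

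**Proof.** A single pays 1. A *filler* uses one unit of one site and pays 9. For each site $i$, a *bundle based at $i$* uses $1,2,4$ units of sites $i,i+1,i+2$ and pays 8.

Let $S$ be the largest integer with $7\cdot2^S\le T$, and give each site the budget $B=2^{S+1}$. Block $s$ consists of $2^s$ singles for site $s$. Draw $J\in\{0,\dots,S\}$ with probability proportional to $(3/2)^J$. The arrivals are, in order:

- blocks $0,\dots,J$;
- for each site, as many fillers as $B$ minus the number of singles that arrived for it;
- if $J\ge2$, $2^{J-2}$ bundles based at site $J-2$;
- nulls.

Every best completion accepts all fillers, since they fit alongside all the singles and each pays more than a bundle. Let $y_i$ be the number of singles rejected on site $i$. For $J\ge2$, the best total reward given $y$ is a constant plus
$$8\min\{2^{J-2},\,y_{J-2},\,\lfloor y_{J-1}/2\rfloor,\,\lfloor y_J/4\rfloor\}-y_{J-2}-y_{J-1}-y_J.$$
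The maximum is $2^{J-2}$, attained only at $(y_{J-2},y_{J-1},y_J)=(2^{J-2},2^{J-1},2^J)$. For $J\le1$ the unique optimum is $y=0$.

An online policy can reject singles in block $s$ until $y_s=2^s$, and complete optimally once the fillers begin. Its regret is $0$ if $J\ge2$ and at most 3 otherwise. Thus $R^\star=O((2/3)^S)$.

Suppose that the Bayes Selector is in block $s$ and has accepted everything so far.

- If $J\in\{s,s+1\}$, no bundle can be served alongside the fillers. Rejecting is a mistake and accepting is not.
- If $J\ge s+3$, the prophet can still reject the last three blocks entirely. Accepting is not a mistake.

So accepting can be a mistake only if $J=s+2$. Since $(3/2)^2<1+3/2$, the Bayes Selector strictly prefers to accept. By induction it accepts every single. It then loses at least $2^{S-2}$ on the event $J=S$, which has probability at least $1/3$. ∎

### 4.2 General Local Policies

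A rule tailored to the last example could escape it. We now remove the information that any such rule would need.

**Theorem 3.** *For every integer $\mu\ge3$ there are an Online Packing instance with five resources and 42 types, and a constant $c>0$, with the following property. For every large $T$ there are budgets and a finite family of arrival processes such that:*

1. *For every process in the family, the offline solution is unique on every sample path.*
2. *For every process in the family, some online policy has regret at most $2\mu+2$ on every sample path and at most $T^{-c}$ in expectation.*
3. *Every deterministic local policy has expected regret at least $cT$ on some process in the family.*
4. *Every randomized local policy has expected regret at least $c\,T^{1-1/\log_2\mu}$ on some process in the family.*

**The instance.** The resources are the three sites, a *key* and a *gate*. Put
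$$\lambda_1=2\mu,\qquad\lambda_2=2\mu^2,\qquad u=\lambda_1+\lambda_2+2.$$
Each type in the table pays $u$ per unit of the sites and the key that it consumes, plus its bonus. The index $i$ ranges over the sites and $\xi$ over $\{-1,+1\}^2$.

| Type | Consumption of sites and key | Bonus |
|---|---|---|
| single$(i)$ | one unit of site $i$ | $0$ |
| top$(i)$ | one unit of site $i$ | $u$ |
| top(key) | one key | $u$ |
| high$(i)$ | one unit of site $i$ | $+1$ |
| low$(i)$ | one unit of site $i$ | $-1$ |
| off$(i)$ | one key, and $\lambda_k$ units of site $i+k$ for $k=1,2$ | $0$ |
| on$(i,\xi,\pm)$ | one key, one unit of site $i$, and $(1+\xi_k)\lambda_k$ units of site $i+k$ for $k=1,2$ | $\pm1$ |

The 37 types in the table other than singles are *closing types*. Each of them also consumes one unit of the gate. A *blocker* consumes only one unit of the gate, and pays more than any closing type. The last type is the null.

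Let $S$ be the largest integer with $900\mu^S\le T$. Put $m_s=\mu^s$ and $B=20m_S$. The sites and the key have budget $B$, and the gate has budget $4B$.

**The arrival processes.** There is one process for each $\sigma\in\{-1,+1\}^{\{0,\dots,S\}}$. Block $s$ consists of $8m_s$ singles for site $s$. Its *target* and its *decoy* are
$$\tau_s=(4+\sigma_s)m_s,\qquad\bar\tau_s=(4-\sigma_s)m_s.$$

Let $F_0=0$, $F_1=1$ and $F_{s+2}=F_{s+1}+F_s$. Draw $J\in\{1,\dots,S\}$ with probability proportional to $F_J$. Blocks $0,\dots,J$ arrive first. An independent fair coin then selects a *genuine* or a *neutral* ending.

The genuine ending has the following closing requests.

- If $J=1$: for $k=0,1$, it has $B-\bar\tau_k$ of high$(k)$ and $B$ of low$(k)$.
- If $J=p+2\ge2$: put $m=m_p$ and $\xi_k=\sigma_p\sigma_{p+k}$. It has
  - $B-\tau_p-m$ of top$(p)$ and $B-2m$ of top(key);
  - $m$ of on$(p,\xi,+)$, $m$ of on$(p,\xi,-)$ and $2m$ of off$(p)$;
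  - for $k=1,2$, $\;B-\tau_{p+k}-(2+\xi_k)\lambda_km$ of high$(p+k)$ and $B$ of low$(p+k)$.

Let $z_j$ be the resulting count for closing type $j$. Since $\lambda_km=2m_{p+k}$, every $z_j$ lies in $[0,B]$.

Both endings use the same schedule.

- In the first $7B$ periods, the genuine ending has nulls. The neutral ending has $4B$ blockers followed by $B$ singles for each site.
- Each closing type $j$ then has a window of $B$ periods. The genuine ending has type $j$ in the first $z_j$ of these periods. The neutral ending has type $j$ in the other $B-z_j$.
- All remaining periods hold nulls.

The blocks take at most $12m_S\le B$ periods, so everything fits in $45B\le T$ periods. The first arrival of the ending reveals both $J$ and the coin.

**Attainable counts.** Let $a_s$ be the total number of singles accepted on site $s$ by the end of block $s$. The earlier blocks on that site contain at most $8m_s/(\mu^3-1)\le m_s$ singles. Hence $a_s\le9m_s$, so singles in blocks always fit. Moreover,
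$$\text{whatever was done before block }s,\text{ every integer in }[m_s,8m_s]\text{ is attainable as }a_s. \tag{4}$$

**Lemma 3 (Loss Functions).** *Fix $\sigma$, $J$ and the ending. Given the decisions in the blocks, the best completion is unique. Its total reward is a constant, independent of those decisions, minus a loss $\ell$ defined as follows.*

- *For a neutral ending, $\ell=0$.*
- *For the genuine ending with $J=1$, $\;\ell=|a_0-\bar\tau_0|+|a_1-\bar\tau_1|$.*
- *For the genuine ending with $J=p+2$, let $\alpha=a_p-\tau_p$, and let $\bar\alpha$ be the point of $[-m_p,m_p]$ nearest to $\alpha$. Then*
$$\ell=|\bar\alpha|+u|\alpha-\bar\alpha|+\sum_{k=1,2}\big|a_{p+k}-\tau_{p+k}-\xi_k\lambda_k\bar\alpha\big|. \tag{5}$$

**Proof.** In a neutral ending, an accepted closing request can be profitably replaced by a blocker. So the best completion accepts all blockers and no closing requests, and fills every site with singles. Its total reward does not depend on the earlier decisions.

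In a genuine ending the gate imposes no restriction, because each closing request uses at least one of the $4B$ units of the other resources. We use two identities.

- If $y$ units of a resource are offered to $z$ top requests, they earn $2u\min(y,z)=uy+uz-u|y-z|$.
- If $y\le B$ units are offered to $z$ high requests and $B$ low ones, they earn $uy+z-|y-z|$.

In each case the best use of the units is unique. The second identity settles the case $J=1$.

Now let $J=p+2$. Suppose that the completion accepts $m-v$ on-requests, where $|v|\le m$, and accepts $2m-\rho$ on- and off-requests in total. The best total bonus from the on-requests is $m-|v|$, obtained by preferring those with bonus $+1$. The remaining units exceed the number of top or high requests by

- $v-\alpha$ on site $p$;
- $\rho$ on the key;
- $\tau_{p+k}-a_{p+k}+\xi_k\lambda_kv+\lambda_k\rho$ on site $p+k$.

By the two identities, the total reward is a constant minus
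$$u|\alpha-v|+u|\rho|+\Big(|v|+\sum_{k=1,2}\big|a_{p+k}-\tau_{p+k}-\xi_k\lambda_kv-\lambda_k\rho\big|\Big).$$
The term in parentheses is Lipschitz in each of $v$ and $\rho$, with constant $1+\lambda_1+\lambda_2<u$. Also $|\alpha-v|=|\alpha-\bar\alpha|+|\bar\alpha-v|$ for $|v|\le m$. So the unique minimizer is $v=\bar\alpha$, $\rho=0$.

This choice is feasible. It uses $m+\bar\alpha\in[0,2m]$ off-requests and $2m$ keys. It uses at most $8m_S$ units of any site, and each site has at least $11m_S$ units left. Substituting the minimizer gives (5). ∎

Say that the policy is *misled in block $s$* if $\sigma_s(a_s-4m_s)\le0$. This means that $a_s$ is at least as close to the decoy as to the target.

If the policy is misled in block $p$, then $\bar\alpha=-\sigma_pm_p$ in (5). It follows that $\tau_{p+k}+\xi_k\lambda_k\bar\alpha=\bar\tau_{p+k}$. For $J=p+2$ we obtain
$$\ell=(\text{a function of }a_{J-2}\text{ that is at least }m_{J-2})+|a_{J-1}-\bar\tau_{J-1}|+|a_J-\bar\tau_J|. \tag{6}$$
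Thus one missed target turns the prophet toward the next two decoys.

**Lemma 4 (Indistinguishability).** *Consider a period in block $s\le S-2$, and suppose that the policy was misled in all earlier blocks. Let $I$ be the integer interval of values of $a_s$ that are still attainable. Given the past decisions, the information in Definition 1 depends on $\sigma$ only through $\sigma_s$. If $\operatorname{dist}(\tau_s,I)<m_s$, it is given by a formula that does not involve $\sigma$ at all.*

**Proof.** The arrivals so far reveal only that $J\ge s$. In every period of every window, one ending has the window's type and the other has a null. So the marginal laws of future arrivals do not depend on $\sigma$.

Accepting the current request deletes the smallest point of $I$, leaving $I^{\rm acc}$. Rejecting it deletes the largest point, leaving $I^{\rm rej}$. Define
$$\delta(x)=\big(\operatorname{dist}(x,I^{\rm acc})-\operatorname{dist}(x,I),\ \operatorname{dist}(x,I^{\rm rej})-\operatorname{dist}(x,I)\big).$$
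The compensation of an action is the increase that it causes in the least attainable loss. There are three cases.

*Neutral ending, or $J\ge s+3$.* By Lemma 3 and (4), loss zero remains attainable after either action. The pair of compensations is $(0,0)$.

*Genuine ending with $J\in\{s,s+1\}$.* The loss is given by (6), or by Lemma 3 if $J=1$. One of its terms is $|a_s-\bar\tau_s|$. Each other term is either already fixed or can be made zero by (4). The pair is $\delta(\bar\tau_s)$.

*Genuine ending with $J=s+2$.* For every value of $a_s$, the integer $\tau_{s+k}+\xi_k\lambda_k\bar\alpha$ lies in $[m_{s+k},7m_{s+k}]$. By (4), the sum in (5) can be made zero. So the least attainable loss is $g(\operatorname{dist}(\tau_s,I))$, where
$$g(x)=\min(x,m_s)+u(x-m_s)^+.$$
This involves no sign other than $\sigma_s$. If $\operatorname{dist}(\tau_s,I)<m_s$, the distance is at most $m_s$ after either action, and the pair is $\delta(\tau_s)$.

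Since $F_s+F_{s+1}=F_{s+2}$, the last two cases have the same conditional probability $\kappa_s$, which does not depend on $\sigma$. Also $\{\tau_s,\bar\tau_s\}=\{3m_s,5m_s\}$. So when $\operatorname{dist}(\tau_s,I)<m_s$, the law of the pair is the mixture of
$$\delta(3m_s),\quad\delta(5m_s),\quad(0,0)\qquad\text{with weights}\qquad\kappa_s,\quad\kappa_s,\quad1-2\kappa_s. \tag{7}$$
This formula does not involve $\sigma$. ∎

**Lemma 5.** *For every deterministic local policy there are signs $\sigma_0,\dots,\sigma_{S-2}$ such that, whatever the last two signs, the policy is misled in all of the blocks $0,\dots,S-2$ when $J=S$.*

**Proof.** Suppose that $\sigma_0,\dots,\sigma_{s-1}$ have been chosen so that the policy is misled in all blocks before $s$. By Lemma 4, its run through those blocks does not depend on the later signs.

Continue with a fictitious run through block $s$, in which the policy is always given the law (7) and the true marginals. Let $\hat a$ be the resulting value of $a_s$. Choose $\sigma_s=+1$ if $\hat a\le4m_s$, and $\sigma_s=-1$ otherwise. The two cases are symmetric, so we treat the first, in which $\tau_s=5m_s$.

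By Lemma 4, the true run agrees with the fictitious one as long as $\operatorname{dist}(5m_s,I)<m_s$. If this lasts for the whole block, then $a_s=\hat a\le4m_s$.

Otherwise, consider the first period in which it fails. The interval $I$ is still that of the fictitious run, so it contains $\hat a$. It contains no point strictly between $4m_s$ and $6m_s$. Hence all its points are at most $4m_s$, and again $a_s\le4m_s$.

In both cases the policy is misled in block $s$, which completes the induction. ∎

**Proof of Theorem 3.** *Part 1.* By (4), the prophet attains $\ell=0$ on every path. In a genuine ending, the equation $\ell=0$ determines the number of accepted singles on each site, and Lemma 3 determines the rest. In a neutral ending, the prophet accepts $B$ singles on each site, all blockers and nulls, and no closing requests.

*Part 2.* A policy that knows $\sigma$ can end each block with $a_s=\tau_s$. Once the ending starts, it knows the future and completes optimally. Its regret is zero except in the genuine ending with $J=1$, where it is $2+2\mu$. That event has probability at most $1/F_S$. Since $F_S$ grows exponentially in $S$ and $S=\log_\mu T-O(1)$, the expected regret is at most $T^{-c}$ for small $c$ and large $T$.

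*Part 3.* Choose $\sigma$ by Lemma 5. We have $\sum_{s\le S}F_s=F_{S+2}-1\le3F_S$, so the genuine ending with $J=S$ has probability at least $1/6$. On that event, (6) shows that the regret is at least $m_{S-2}$. Because $T<900\mu^{S+1}$,
$$\mathbb E[\mathrm{Reg}]\ge\frac{\mu^{S-2}}6\ge\frac{T}{5400\,\mu^3}.$$

*Part 4.* We use the usual averaging argument. For each value of the policy's random bits, Lemma 5 shows that at least a fraction $2^{-S}$ of the vectors $\sigma$ mislead it in all of the blocks $0,\dots,S-2$. So some fixed $\sigma$ does this with probability at least $2^{-S}$. The random bits are independent of the arrivals, so the bound in part 3 holds with an extra factor $2^{-S}\ge T^{-1/\log_2\mu}$. ∎

**Remark 2.** The vanishing regret in part 2 cannot be replaced by zero. Suppose that the offline solution is always unique and $R^\star=0$. A policy has then made no mistake exactly when, for each type, its numbers of acceptances and rejections do not exceed the prophet's totals.

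Run the Bayes Selector beside a zero-regret policy, and let the latter move first in each period. For the arriving type, one of the Bayes Selector's two counts is strictly below the other policy's. If the Bayes Selector has almost surely made no mistake so far, the corresponding action has disagreement probability zero. By induction, its regret is zero.

### 4.3 Robustness to the Rewards

The rewards above were chosen to hide the sizes of the compensations as well as their probabilities. If a policy sees only the probabilities, no exact relation among the rewards is needed.

**Corollary 1.** *Consider local policies that use only the disagreement probabilities and the marginal laws. For these policies, Theorem 3 holds for all reward vectors in an open neighborhood of the one above, with each regret bound weakened by a factor of 2. The neighborhood does not depend on $T$.*

**Proof.** Write the offline integer program in equality form, using slack variables. Its matrix does not depend on the budgets or the arrivals.

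We use Graver's theorem [14]: an integer matrix has a finite set $\mathcal G$ of nonzero integer kernel vectors such that every integer kernel vector $h$ is a sum of elements of $\mathcal G$, each agreeing in sign with $h$ on all of its own nonzero coordinates. Let $\mathcal U$ be the set of positive reward vectors $r'$ with
$$2\,r\cdot g<r'\cdot g<\tfrac12\,r\cdot g\qquad\text{for all }g\in\mathcal G\text{ with }r\cdot g<0.$$
This set is open and contains $r$.

Suppose that $x^\star$ is the unique optimum under $r$ for some right-hand side, and that $x$ is feasible. Decompose $x-x^\star$ as above. For each summand $g$, the point $x^\star+g$ is feasible, so $r\cdot g<0$. Hence $x^\star$ is also the unique optimum under every $r'\in\mathcal U$, and the optimality gap of $x$ changes by a factor of at most 2.

By part 1 of Theorem 3, the offline solution therefore stays unique. The regret of any fixed sequence of decisions changes by a factor of at most 2.

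At each state covered by Lemma 4, the three cases in its proof and Lemma 3 show that the remaining offline problem also has a unique solution. This solution determines which actions are mistakes. So the disagreement probabilities at these states are the same under $r'$ as under $r$. Lemma 5 then applies unchanged, and the bounds follow as before. ∎

## 5. Conclusions

The concentration hypothesis in [1] cannot be weakened to the mere existence of a constant-regret policy. Under that hypothesis, the worst-case regret of the Bayes Selector is $\Theta(\sqrt T)$ for the multi-secretary problem and $\Theta(T)$ for Online Packing. In packing, the compensations at the policy's own state account for its regret exactly. Yet they do not tell it whether a recommendation reflects the future or its own earlier errors.

Three questions remain open. We do not know whether one fixed instance with unique offline solutions and bounded $R^\star$ forces linear regret on all randomized local policies. We do not know whether access to the disagreement probabilities at *all* budgets is enough for constant regret on such instances. Finally, our constructions use requests for several resources at once, so they do not settle Online Matching with generic rewards.
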